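# Conflict-Free Distributed Flips for Random Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed flip dynamics of Carlson, Frishberg, and Vigoda recolors many two-colored clusters of a $k$-coloring at once. It activates clusters independently and cancels those that conflict, and the cancellations bias its stationary distribution. We ask whether conflicts can be avoided altogether. Let the network share one random color $s$ in each step, and activate exactly the clusters whose two colors sum to $s$ modulo $k$. This chain has no conflicts and is symmetric, but all of its vertices now depend on one random choice. We prove that on every $n$-vertex graph of maximum degree $\Delta$, for $k\ge\max\{\Delta+2,(1+\varepsilon)\Delta\}$, it has relaxation time $O(1)$ and mixing time $O(\log k\log n)$. The constants depend only on $\varepsilon$. The same proof shows that the Wang–Swendsen–Kotecký algorithm has relaxation time $\Theta(k)$ and mixing time $O(k\log k\log n)$ in this range. Both results come from an entropy contraction whose rate is optimal, up to a constant factor, on every graph.

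## 1 Introduction

This paper studies Markov chains that sample graph colorings by recoloring many clusters in parallel. Our setting is the LOCAL model with shared randomness. The vertices of the input graph are processors that exchange messages with their neighbors in synchronous rounds. They have private coins, and they can all read a common random string.

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. Let $\Omega$ be the set of proper $k$-colorings of $G$, and let $\mu$ be the uniform distribution on $\Omega$. The basic Markov chain for sampling from $\mu$ is the Glauber dynamics, which recolors one random vertex at a time. The flip dynamics instead picks a maximal two-colored component, called a cluster, and interchanges its two colors.

In the sequential setting, Jerrum [Jer95] proved $O(n\log n)$ mixing of the Glauber dynamics for $k\ge(2+\varepsilon)\Delta$. The flip dynamics lowered the ratio $k/\Delta$ to $11/6$ [Vig00], then slightly below it [CDMPP19], and then to $1.809$ [CV25]. For large $\Delta$, Yang [Yan26] obtained polynomial mixing above the ratio $1+1/e$. Optimal mixing of the Glauber dynamics is now known above every fixed ratio $1+\varepsilon$. See Boban et al. [BCF+26] for large $\Delta$, and Halldórsson and Trehan [HT26], who treat list colorings and attribute the case of ordinary colorings to Shao and Shi.

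In the distributed setting, Fischer and Ghaffari [FG18] and Feng, Hayes, and Yin [FHY18] gave a parallel Glauber dynamics that mixes in $O(\log n)$ rounds for $k\ge(2+\varepsilon)\Delta$. A network can also simulate a sequential single-site chain [FHY21, LY22].

Carlson, Frishberg, and Vigoda [CFV23] parallelized the flip dynamics. Their chain activates each small cluster independently with probability $\alpha=\Theta(1/k)$. It then cancels active clusters that overlap, or that are adjacent and have a color in common. They prove $O(\log n)$ mixing slightly below the ratio $11/6$. As they explain, however, the chain is not symmetric and does not sample from $\mu$. The reason is that the probability of a cancellation changes with the coloring.

Every conflict in their chain is between two different color pairs that have a color in common. This suggests the following question. *If the network agrees on a pairing of the colors, so that no conflict can occur, does the chain still mix quickly?* A random pairing activates each cluster with probability about $1/k$, as before. But the activations are now far from independent, since all vertices of one color are offered the same new color.

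We show that the answer is yes whenever $k\ge\max\{\Delta+2,(1+\varepsilon)\Delta\}$. The resulting *paired flip dynamics* has stationary distribution $\mu$, relaxation time $O(1)$, and mixing time $O(\log k\log n)$, uniformly in $\Delta$ (Theorem 2.5). In the worst case, one step removes a $\Theta(1/\log k)$ fraction of the relative entropy.

For unbounded $k$, our mixing bound falls short of $O(\log n)$ by the factor $\log k$. We prove that this factor is necessary for one-step entropy contraction, and that $\Omega(\log k)$ steps are needed to mix. We do not know whether the mixing time is $O(\log k+\log n)$. Our results concern cluster dynamics, and we do not claim to use fewer rounds than simulations of the Glauber dynamics.

### 1.1 Motivation

The paired flip dynamics is closely related to the algorithm of Wang, Swendsen, and Kotecký (WSK) [WSK89], the standard cluster algorithm for Potts antiferromagnets. The WSK algorithm picks one pair of colors and flips each cluster of that pair with probability $1/2$. Running it on disjoint pairs simultaneously is an evident variant, and we claim no novelty for the move itself. Our contribution is the analysis.

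Few sharp bounds are known for the WSK algorithm. On general graphs, a direct comparison with the Glauber dynamics gives bounds that are polynomial in $n$. The block factorization method used for the Swendsen–Wang dynamics [BCC+22] has constants that grow with $\Delta$.

The closest earlier work is by Wang, Yoshida, and Zhang [WYZ26]. They introduced *colorwise tensorization of entropy* and used it to prove WSK mixing time $O(k^2(\log n+\log\log k))$ on chordal and outerplanar graphs. Their results allow far fewer colors than ours. They also proved an $\Omega_k(\log n)$ lower bound on paths.

On a graph with no edges, the WSK algorithm is a labeled version of the binomial splitting process. Its spectral gap was studied by Quattropani and Sau [QS21], and its entropy constant by Bristiel and Caputo [BC21].

We show that in our range of $k$, every graph has the same WSK spectral gap and entropy constant as the edgeless graph, up to constant factors. In particular, the best colorwise tensorization constant of [WYZ26] is $\Theta((\log k)/k)$.

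### 1.2 Technical Contribution

Path coupling, the method of [CFV23], does not suit our chain. Two copies must use the same pairing, or else they separate almost everywhere. But with the same pairing, a disagreement disappears only when its two colors are paired with each other. This happens with probability $1/k$ (Remark 2.3).

We work with relative entropy instead. We draw a coloring from an arbitrary distribution $\nu$ and reveal its vertices in random order. This device is standard in the study of entropic independence and localization [CLV21, AJKPV22, CE22], and versions of it are used in [BCF+26, HT26].

When a vertex $v$ is about to be revealed, we compare two events: "$v$ has color $a$ and could move to $b$" and "$v$ has color $b$ and could move to $a$". They are equally likely under $\mu$. We show that their imbalances under $\nu$, summed over all vertices, bound from below the entropy gained in one step. This step never splits $G$ into independent sets, so it loses no factor of $\Delta$.

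The main difficulty is to bound the total relative entropy by these imbalances. Whether $v$ can move depends on its unrevealed neighbors, so a bias in their colors can hide a bias at $v$. We bound the hidden bias by the entropy still unrevealed, in two ways. The first averages over the unrevealed vertices and is efficient in the first half of the process. The second averages over the revealed vertices and is efficient in the second half. Together they lose a factor $1+O(1/n)$ per vertex, and hence a constant factor overall.

## 2 Paired Flip Dynamics

We set up notation, define the chain, and state the main results.

### 2.1 Preliminaries

The colors are $[k]=\{0,\dots,k-1\}$, and $N(v)$ is the set of neighbors of $v$. Throughout, we fix $\varepsilon>0$ and assume $n\ge2$, $\Delta\ge1$, and
$$k\ge\max\{\Delta+2,\ (1+\varepsilon)\Delta\}.\tag{1}$$
In statements about mixing times we also assume $k\le2^n$, only to simplify the expressions. All implicit constants depend only on $\varepsilon$. Set
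$$r:=k-\Delta,\qquad \beta:=1+1/\varepsilon,\qquad \rho:=4^{-1/\varepsilon}.$$
By (1), we have $r\ge2$, $k/r\le\beta$, and $\Delta/r\le1/\varepsilon$.

We write $H$ for Shannon entropy and $D(\cdot\,\|\,\cdot)$ for relative entropy, both with natural logarithms. Thus $D(\nu\|\mu)=\log|\Omega|-H(\nu)$ for every distribution $\nu$ on $\Omega$. We write $\nu(F)$ for the expectation of $F$ under $\nu$.

### 2.2 Clusters

**Definition 2.1.** Let $\sigma\in\Omega$, and let $a\ne b$ be colors. An *$\{a,b\}$-cluster* of $\sigma$ is a connected component of the subgraph induced by the vertices colored $a$ or $b$. To *flip* it is to interchange $a$ and $b$ on its vertices.

A flip keeps the coloring proper. We say that color $b$ is *available* for $v$ if no neighbor of $v$ has color $b$, and we write $Z_{v,b}$ for the indicator of this event. A vertex of color $a$ is an $\{a,b\}$-cluster by itself exactly when $Z_{v,b}=1$.

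### 2.3 Markov Chains

Let $P$ be an irreducible, symmetric, positive semidefinite transition matrix on $\Omega$. Its stationary distribution is $\mu$. The *relaxation time* is $T_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. The *mixing time* $T_{\rm mix}$ is the least $t$ such that $\|P^t(\sigma,\cdot)-\mu\|_{\rm TV}\le1/4$ for all $\sigma\in\Omega$.

### 2.4 Algorithm Description

A *pairing* is a set of disjoint pairs of colors. It need not cover every color. The chain has two parameters.

- The first is a distribution on pairings under which every pair of distinct colors appears with the same probability $\alpha>0$.
- The second is a sequence of flip probabilities $f_1,f_2,\ldots\in[0,1]$ with $f_1=1$.

From $X_t\in\Omega$, the chain $\mathcal{MC}_{\rm pair}$ moves as follows.

1. Draw a fresh pairing $M$, shared by all vertices.
2. For each $\{a,b\}\in M$, declare all $\{a,b\}$-clusters of $X_t$ *active*.
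3. Flip each active cluster $S$ independently with probability $f_{|S|}/2$, and call the result $X_{t+1}$.

Let $P_M$ be the transition matrix for a fixed $M$, so that the chain has transition matrix $P=\mathbf E_M P_M$. Two choices are of particular interest.

- **The sum rule.** Draw $s\in[k]$ uniformly, and pair distinct colors $a,b$ when $a+b\equiv s\pmod k$. Here $\alpha=1/k$.
- **The WSK algorithm.** Let $M$ consist of one uniformly random pair, and let $f_i=1$ for all $i$. Here $\alpha=1/\binom k2$.

**Lemma 2.2.** *Active clusters are disjoint, and adjacent active clusters have disjoint color pairs. Each $P_M$ is symmetric and positive semidefinite, and $P$ is irreducible.*

*Proof.* Each color lies in at most one pair of $M$, and distinct clusters of the same pair are disjoint and nonadjacent. This gives the first claim.

Flipping an active cluster does not change the set of vertices whose color lies in a given pair of $M$. Hence it does not change the collection of active clusters. So $\Omega$ splits into hypercubes, with one coordinate for each active cluster. On each hypercube, $P_M$ is a tensor product of symmetric two-state chains that move with probability at most $1/2$. Such a product is symmetric and positive semidefinite.

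Finally, every Glauber move has positive probability under $P$, and these moves connect $\Omega$ when $k\ge\Delta+2$ [Jer95]. ∎

**Remark 2.3.** Here is an example showing the limits of path coupling. Use the sum rule on the edgeless graph. Let $X_0(v^*)=1$ and $Y_0(v^*)=2$, and give all other vertices color $0$ in both copies. If the copies use the same $s$, they can meet in one step only when $s\equiv3$. If they use different values, they can meet only when a copy with $s\ne0$ flips none of the other $n-1$ vertices. So every coupling leaves expected Hamming distance at least $1-1/k-2^{2-n}$.

**Lemma 2.4.** *If $f_i=0$ for $i\ge7$, as in [CFV23], then a step takes $O(1)$ rounds. If $f_i=0$ for $i\ge2$, and vertices know their neighbors' initial colors, then a step takes one round in which each vertex broadcasts one bit.*

*Proof.* In the first case, each vertex inspects its ball of radius $6$. It learns whether it lies in an active cluster of size at most $6$, and if so, which one. The member with the smallest identifier tosses the cluster's coin and informs the others.

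In the second case, each vertex can tell whether it is an active cluster by itself. It announces whether it flips, and its neighbors compute its new color from $M$. ∎

We now state the main results. Both hold for every graph and every $k$ satisfying (1).

**Theorem 2.5.** *With the sum rule and any flip probabilities, $\mathcal{MC}_{\rm pair}$ has stationary distribution $\mu$, and*
$$T_{\rm rel}=O(1),\qquad T_{\rm mix}=O(\log k\log n).$$
*Moreover, for $0<\delta<1$, after $O(\log k\log(n/\delta))$ steps the law of the coloring conditional on all the shared colors has expected total variation distance at most $\delta$ from $\mu$.*

**Theorem 2.6.** *The WSK algorithm has $T_{\rm rel}=\Theta(k)$ and $T_{\rm mix}=O(k\log k\log n)$.*

## 3 Analysis of Paired Flip Dynamics

The upper bounds in both theorems follow from the next result. Call a distribution $\nu$ on $\Omega$ *flat* if $2/3\le\nu(\sigma)/\mu(\sigma)\le4/3$ for all $\sigma\in\Omega$. Let
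$$\Lambda:=1\ \text{ if $\nu$ is flat},\qquad \Lambda:=1+\log(k/\rho)\ \text{ otherwise}.$$

**Theorem 3.1.** *There is a constant $C=C(\varepsilon)$ such that every distribution $\nu$ on $\Omega$ satisfies*
$$\mathbf E_M\,D(\nu P_M\|\mu)\le\Big(1-\frac{\alpha k}{C\Lambda}\Big)D(\nu\|\mu).$$

The constant is large, and we have not tried to optimize it.

### 3.1 Entropy Tensorization

A *pinning* $\tau$ is a proper coloring of an induced subgraph $G[U]$. We write $\mu^\tau$ and $\nu^\tau$ for the distributions conditioned on agreeing with $\tau$. We use $\nu^\tau$ only when $\tau$ has positive probability under $\nu$. For any vertex $v$, let $L^\tau(v)$ be the set of colors that $\tau$ does not use on $N(v)\cap U$.

For a positive function $F$, let $\mathrm{Ent}_\pi(F)=\pi(F\log F)-\pi(F)\log\pi(F)$. We write $\mathrm{Ent}_w$ and $\mathbf E_w$ for entropy and expectation over the color of $w$, conditional on all other colors. The following is the only recent result that our proofs use.

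**Theorem 3.2** ([HT26]; see also [BCF+26]). *There is a constant $A=A(\varepsilon)\ge1$ such that, under (1), for every pinning $\tau$ of a set $U$ and every positive function $F$,*
$$\mathrm{Ent}_{\mu^\tau}(F)\le A\sum_{w\notin U}\mu^\tau\big(\mathrm{Ent}_w(F)\big).$$

To match this with the sources, note that $\mu^\tau$ is the uniform distribution on list colorings of $G-U$ with lists $L^\tau(v)$. Each list size exceeds the degree in $G-U$ by at least $r\ge\max\{2,\varepsilon\Delta\}$, which is the list-coloring hypothesis of [HT26]. Since $r\ge k/\beta$, the slack condition of [BCF+26] also holds once $k$ is large in terms of $\varepsilon$.

We also need some standard marginal bounds.

**Lemma 3.3.** *Let $\tau$ be a pinning of $U$, let $v\in V$, and let $b\in L^\tau(v)$. Then $\mu^\tau(Z_{v,b})\ge\rho$. If $v\notin U$, then also $\rho/k\le\mu^\tau(\sigma(v)=b)\le1/r$.*

*Proof.* Given all other colors, an unpinned vertex is uniform on its available colors, and there are between $r$ and $k$ of them. This gives the upper bound under every pinning. Revealing the unpinned neighbors of $v$ one at a time then gives
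$$\mu^\tau(Z_{v,b})\ge(1-1/r)^\Delta\ge4^{-\Delta/r}\ge\rho.$$
Finally, $\mu^\tau(\sigma(v)=b)\ge\mu^\tau(Z_{v,b})/k$ for $v\notin U$. ∎

### 3.2 Overview

Fix a distribution $\nu$ on $\Omega$. We use four measures of the difference between $\nu^\tau$ and $\mu^\tau$ near a vertex.

**Definition 3.4.** Let $\tau$ be a pinning of $U$, and let $v\notin U$. Let $p$ and $m$ be the laws of $\sigma(v)$ under $\nu^\tau$ and $\mu^\tau$, respectively. For $a\in L^\tau(v)$, set
$$g(a):=p(a)/m(a),\qquad \varphi_v(a):=\min\{g(a)-1,\,1\},$$
and set $\varphi_v(a):=0$ for all other $a$. For $a,b\in[k]$, set
$$x(a,b):=\nu^\tau\big(\sigma(v)=a,\ Z_{v,b}=1\big).$$
Define
$$K_v^\tau:=D(p\|m),\qquad J_v^\tau:=\frac1k\sum_{a,b\in[k]}\Big(\sqrt{x(a,b)}-\sqrt{x(b,a)}\Big)^2,$$
$$Q_v^\tau:=\sum_{a\in L^\tau(v)}m(a)\,(g(a)-1)\,\varphi_v(a).$$
For every $v\in V$, pinned or not, define
$$R_v^\tau:=\frac1k\sum_{b\in[k]}\big(\nu^\tau(Z_{v,b})-\mu^\tau(Z_{v,b})\big)^2.$$

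Here $K$ is the relative entropy carried by $v$, and $J$ is the imbalance described in Section 1.2. The other two are error terms. The quantity $Q$ is a truncated $\chi^2$-distance for the color of $v$, and each of its summands is nonnegative. The quantity $R$ measures the bias in the set of colors available for $v$.

Draw $\sigma\sim\nu$, and independently draw a uniformly random ordering $v_1,\dots,v_n$ of $V$. Let $\tau_j$ be the restriction of $\sigma$ to the set $\{v_1,\dots,v_j\}$. The pinning $\tau_j$ does not record the order of these vertices. For $0\le j<n$, let
$$J_j:=\mathbf E\,J^{\tau_j}_{v_{j+1}}.$$
Our first lemma shows that one step of the chain gains from the imbalance at every vertex.

**Lemma 3.5.**
$$D(\nu\|\mu)-\mathbf E_M\,D(\nu P_M\|\mu)\ge\frac{\alpha k}{4}\sum_{j=0}^{n-1}J_j.$$

*Proof.* Fix $M$ and the ordering. Call a vertex *free* if it is an active cluster by itself. Let $\Pi_M$ be the transition that flips each free vertex independently with probability $1/2$. Then $P_M$ is $\Pi_M$ followed by the flips of the larger clusters. The latter form a symmetric transition matrix, which cannot decrease Shannon entropy. Hence
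$$D(\nu\|\mu)-D(\nu P_M\|\mu)\ge H(\nu\Pi_M)-H(\nu).$$

If $v$ is free in $\sigma$, let $Y(v)$ be the pair of $M$ containing $\sigma(v)$. Otherwise let $Y(v)=\sigma(v)$. The colorings with a given $Y$ form a hypercube indexed by the free vertices, and $\Pi_M$ picks a uniform point of this hypercube. Thus
$$H(\nu\Pi_M)-H(\nu)=\log2\sum_v\mathbf{Pr}(v\text{ is free})-H(\sigma\mid Y).$$
By the chain rule, and since conditioning reduces entropy,
$$H(\sigma\mid Y)\le\sum_{j=0}^{n-1}H\big(\sigma(v_{j+1})\mid\tau_j,\,Y(v_{j+1})\big).$$

Now condition on $\tau_j$, and let $v=v_{j+1}$ and $\{a,b\}\in M$. The event $Y(v)=\{a,b\}$ splits into the cases $\sigma(v)=a$ and $\sigma(v)=b$. These have probabilities $y:=x(a,b)$ and $z:=x(b,a)$. The event therefore contributes
$$(y+z)\Big(\log2-H\big(\tfrac y{y+z},\tfrac z{y+z}\big)\Big)\ge\frac{(y-z)^2}{2(y+z)}\ge\frac12\big(\sqrt y-\sqrt z\big)^2$$
to our lower bound, by Pinsker's inequality. When $v$ is not free, $Y(v)$ determines $\sigma(v)$ and the contribution is zero.

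The numbers $x(a,b)$ do not depend on $M$. Each unordered pair lies in $M$ with probability $\alpha$ and appears twice in the sum defining $J_v^{\tau_j}$. Averaging over $\tau_j$, $M$, and the ordering proves the lemma. ∎

Next we show that the error terms, summed over all vertices, are controlled by the unrevealed entropy. The proof uses the Herbst argument and the duality between entropy and exponential moments (see [BG99]). We record the effect of each vertex separately for each color, which keeps the constant independent of $\Delta$.

**Lemma 3.6.** *Let $B:=12A\beta/\rho$. For every pinning $\tau$ of a set $U$,*
$$\sum_{v\notin U}Q_v^\tau\le B\,D(\nu^\tau\|\mu^\tau)\qquad\text{and}\qquad\sum_{v\in V}R_v^\tau\le B\,D(\nu^\tau\|\mu^\tau).$$

*Proof.* Let $W$ be either sum. We first find a function $F$, and numbers $\Phi_w(c)\in[0,1]$ for $w\notin U$ and $c\in[k]$, with three properties.

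1. We have $\nu^\tau(F)-\mu^\tau(F)=W$.
2. For each $w\notin U$ there is a function $F_w$, not depending on $\sigma(w)$, such that $|F(\sigma)-F_w(\sigma)|\le\Phi_w(\sigma(w))$.
3. We have $\sum_{w,c}\Phi_w(c)^2\le kW/\rho$.

For the first sum, take $F=\sum_{v\notin U}\varphi_v(\sigma(v))$ and $\Phi_w=|\varphi_w|$. Obtain $F_w$ by dropping the term $v=w$. The first two properties are immediate. The third follows from $\varphi_v^2\le(g-1)\varphi_v$ and $m(a)\ge\rho/k$ on $L^\tau(v)$.

For the second sum, let $y_{v,b}=\nu^\tau(Z_{v,b})-\mu^\tau(Z_{v,b})$, and take
$$F=\frac1k\sum_{v,b}y_{v,b}Z_{v,b},\qquad\Phi_w(c)=\frac1k\sum_{v\in N(w)}|y_{v,c}|\le1.$$
The first property is again immediate. Obtain $F_w$ by ignoring $w$ when deciding which colors are available. This can change $Z_{v,b}$ only when $v\in N(w)$ and $b=\sigma(w)$, which gives the second property. The third follows from Cauchy–Schwarz:
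$$\sum_{w,c}\Phi_w(c)^2\le\frac{\Delta}{k^2}\sum_{w,c}\sum_{v\in N(w)}y_{v,c}^2\le\frac{\Delta^2}{k^2}\,kW\le kW.$$

We now treat both cases together. Fix $0<\lambda\le1$, a vertex $w\notin U$, and all colors other than $\sigma(w)$. Let $\xi=\lambda(F-F_w)\in[-1,1]$. On this interval $\xi e^\xi-e^\xi+1\le\xi^2$. Also, $w$ takes each color with probability at most $1/r$. Therefore
$$\mathrm{Ent}_w(e^\xi)\le\mathbf E_w\big(\xi e^\xi-e^\xi+1\big)\le\frac{\lambda^2}{r}\sum_c\Phi_w(c)^2.$$
Multiplying by $e^{\lambda F_w}$, which is at most $3\,\mathbf E_we^{\lambda F}$, gives
$$\mathrm{Ent}_w(e^{\lambda F})\le\frac{3\lambda^2}{r}\sum_c\Phi_w(c)^2\cdot\mathbf E_we^{\lambda F}.$$
By Theorem 3.2, the third property, and $k/r\le\beta$,
$$\mathrm{Ent}_{\mu^\tau}(e^{\lambda F})\le\frac{B\lambda^2W}{4}\,\mu^\tau(e^{\lambda F}).$$

This says that the derivative of $\lambda^{-1}\log\mu^\tau(e^{\lambda F})$ is at most $BW/4$ on $(0,1]$. That function tends to $\mu^\tau(F)$ as $\lambda\to0$. Hence
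$$\log\mu^\tau(e^{\lambda F})\le\lambda\mu^\tau(F)+B\lambda^2W/4.$$
The variational formula for relative entropy now gives
$$\lambda W\le D(\nu^\tau\|\mu^\tau)+B\lambda^2W/4.$$
Taking $\lambda=2/B$ completes the proof. ∎

The last lemma relates the four quantities at one vertex. We write $(\tau,a)$ for the pinning that extends $\tau$ by giving $v$ the color $a$.

**Lemma 3.7.** *In the setting of Definition 3.4,*
$$K_v^\tau\le4\beta(\Lambda-1)\,J_v^\tau+\frac{4\beta}{\rho}\,Q_v^\tau,\tag{2}$$
$$Q_v^\tau\le\frac{36\beta}{\rho^2}\Big(J_v^\tau+\sum_{a:\,p(a)>0}p(a)\,R_v^{\tau,a}\Big).\tag{3}$$

We prove Lemma 3.7 in Section 4.

### 3.3 Proof of Theorem 3.1

Let $h_j=\mathbf E\,D(\nu^{\tau_j}\|\mu^{\tau_j})$, so that $h_0=D(\nu\|\mu)$ and $h_n=0$. The chain rule gives
$$h_j-h_{j+1}=\mathbf E\,K^{\tau_j}_{v_{j+1}}.$$

Given $\tau_j$, the vertex $v_{j+1}$ is uniform among the $n-j$ unpinned vertices. Given $\tau_{j+1}$, it is uniform among the $j+1$ pinned vertices. Both statements hold because the ordering is independent of $\sigma$. So Lemma 3.6 gives
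$$\mathbf E\,Q^{\tau_j}_{v_{j+1}}\le\frac{Bh_j}{n-j},\qquad\mathbf E\,R^{\tau_{j+1}}_{v_{j+1}}\le\frac{Bh_{j+1}}{j+1}.$$
For $\tau=\tau_j$ and $v=v_{j+1}$, the sum over $a$ in (3) has expectation exactly $\mathbf E\,R^{\tau_{j+1}}_{v_{j+1}}$.

Let $\Gamma:=144\beta^2B/\rho^3$. Using (2) alone, and then (2) together with (3), we obtain
$$h_j-h_{j+1}\le\Gamma\Lambda J_j+\frac{\Gamma h_j}{n-j},\tag{4}$$
$$h_j-h_{j+1}\le\Gamma\Lambda J_j+\frac{\Gamma h_{j+1}}{j+1}.\tag{5}$$

We claim that for every $0\le j<n$,
$$h_j\le\Big(1+\frac{4\Gamma^2}{n}\Big)h_{j+1}+2\Gamma\Lambda J_j.\tag{6}$$
If $n\le4\Gamma$ or $j+1\ge n/2$, then $\Gamma/(j+1)\le4\Gamma^2/n$, and (6) follows from (5). Otherwise $\Gamma/(n-j)\le2\Gamma/n\le1/2$. Then (6) follows from (4), because $1/(1-u)\le1+2u$ for $0\le u\le1/2$.

Iterating (6) gives
$$D(\nu\|\mu)\le2\Gamma e^{4\Gamma^2}\Lambda\sum_{j=0}^{n-1}J_j.$$
Together with Lemma 3.5, this proves the theorem with $C=8\Gamma e^{4\Gamma^2}$. ∎

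### 3.4 Proof of Theorems 2.5 and 2.6

Start from any coloring, and let $\nu_t$ be the law of $X_t$ conditional on the first $t$ pairings. The next pairing is independent of $\nu_t$, and $\Lambda=O(\log k)$. Hence Theorem 3.1 gives
$$\mathbf E\,D(\nu_t\|\mu)\le\exp\big(-\Omega(\alpha kt/\log k)\big)\,n\log k.$$
Since $k\le2^n$, we have $n\log k\le n^2$. By the inequalities of Pinsker and Jensen, $\mathbf E\|\nu_t-\mu\|_{\rm TV}\le\delta$ after
$$t=O\Big(\frac{\log k}{\alpha k}\,\log\frac n\delta\Big)$$
steps. By convexity, the same bound holds for the unconditional law of $X_t$.

For the relaxation time, let $\phi$ be an eigenfunction of $P$ for $\lambda_2$, with $\mu(\phi)=0$ and $\mu(\phi^2)=1$. For small $\theta$, the distribution $\nu=(1+\theta\phi)\mu$ is flat, and $\nu P=(1+\theta\lambda_2\phi)\mu$. As $\theta\to0$,
$$D(\nu\|\mu)=\theta^2/2+o(\theta^2),\qquad D(\nu P\|\mu)=\lambda_2^2\theta^2/2+o(\theta^2).$$
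By convexity, $D(\nu P\|\mu)\le\mathbf E_M D(\nu P_M\|\mu)$. So Theorem 3.1 with $\Lambda=1$ gives $\lambda_2^2\le1-\alpha k/C$, and hence $T_{\rm rel}\le2C/(\alpha k)$.

The upper bounds now follow, since $\alpha k=1$ for the sum rule and $\alpha k=2/(k-1)$ for the WSK algorithm. The lower bound on $T_{\rm rel}$ in Theorem 2.6 is part of Theorem 5.1 below. ∎

## 4 Entropy Analysis for a Single Vertex

We now prove Lemma 3.7. Fix $\tau$ and $v$, and abbreviate $K=K_v^\tau$, $J=J_v^\tau$, $Q=Q_v^\tau$, and $L=L^\tau(v)$. With $\psi(u)=u\log u-u+1$, we have
$$K=\sum_{a\in L}m(a)\,\psi(g(a)).$$
Call a color $a$ *heavy* if $p(a)\ge4/r$, and *light* otherwise. We bound the two kinds of terms separately to obtain (2), and then prove (3).

### 4.1 Color Is Heavy

Let $a$ be heavy. At least $r$ colors are always available for $v$, so $\sum_bx(a,b)\ge rp(a)\ge4$. On the other hand, $\sum_bx(b,a)\le\sum_bp(b)=1$. The triangle inequality in $\ell_2$ gives
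$$\sum_b\Big(\sqrt{x(a,b)}-\sqrt{x(b,a)}\Big)^2\ge\big(\sqrt{rp(a)}-1\big)^2\ge\frac{rp(a)}4.$$
Summing over heavy $a$ shows that the heavy colors have total $p$-mass at most $4kJ/r\le4\beta J$.

By Lemma 3.3, a heavy color has $4\le g(a)\le k/\rho$. Hence $m(a)\psi(g(a))\le p(a)\log(k/\rho)$, and the heavy colors contribute at most $4\beta\log(k/\rho)\,J$ to $K$.

If $\nu$ is flat, then $p(a)\le2m(a)\le2/r$ for all $a$, so no color is heavy. In either case the heavy colors contribute at most $4\beta(\Lambda-1)J$. This is the only source of the factor $\log k$ in Theorem 3.1.

### 4.2 Color Is Light

A light color $a\in L$ has $g(a)\le(4/r)(k/\rho)\le4\beta/\rho$. Therefore
$$\psi(g(a))\le(g(a)-1)^2\le\frac{4\beta}{\rho}\,(g(a)-1)\,\varphi_v(a).$$
So the light colors contribute at most $(4\beta/\rho)Q$ to $K$. Together with Section 4.1, this proves (2).

### 4.3 Available Colors

It remains to prove (3). For all $u\ge0$ we have
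$$(u-1)\min\{u-1,1\}\le6(\sqrt u-1)^2.$$
Indeed, the left side divided by $(\sqrt u-1)^2$ equals $(\sqrt u+1)^2$ for $u\le2$, and $(\sqrt u+1)/(\sqrt u-1)$ for $u\ge2$. Both are at most $3+2\sqrt2$.

Let $\gamma=\sum_{a\in L}m(a)\sqrt{g(a)}$. Since $\sum_{a\in L}m(a)g(a)=1$, we have $0\le\gamma\le1$. It follows that
$$Q\le6(2-2\gamma)\le6(2-2\gamma^2)=6\sum_{a,b\in L}m(a)m(b)\Big(\sqrt{g(a)}-\sqrt{g(b)}\Big)^2.\tag{7}$$

For $a,b\in L$, let
$$\omega(a,b):=\mu^\tau\big(\sigma(v)=a,\ Z_{v,b}=1\big)=m(a)\,\mu^{\tau,a}(Z_{v,b}).$$
Recoloring $v$ from $a$ to $b$ is a bijection between the colorings counted by $\omega(a,b)$ and those counted by $\omega(b,a)$. Hence $\omega$ is symmetric. Lemma 3.3 gives $\omega(a,b)\ge\rho\,m(a)\ge\rho r\,m(a)m(b)$.

Set $\tilde x(a,b):=g(a)\omega(a,b)$. By (7) and these two properties of $\omega$,
$$Q\le\frac6{\rho r}\sum_{a,b\in L}\Big(\sqrt{\tilde x(a,b)}-\sqrt{\tilde x(b,a)}\Big)^2.\tag{8}$$

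We now replace $\tilde x$ by $x$. If $p(a)=0$, then $x(a,b)=\tilde x(a,b)=0$. Otherwise
$$x(a,b)=p(a)\,\nu^{\tau,a}(Z_{v,b}),\qquad\tilde x(a,b)=p(a)\,\mu^{\tau,a}(Z_{v,b}).$$
Since $\mu^{\tau,a}(Z_{v,b})\ge\rho$ for $b\in L$,
$$\Big(\sqrt{x(a,b)}-\sqrt{\tilde x(a,b)}\Big)^2\le\frac{p(a)}\rho\big(\nu^{\tau,a}(Z_{v,b})-\mu^{\tau,a}(Z_{v,b})\big)^2.$$

Write each difference in (8) as a sum of three differences, by passing through $\sqrt{x(a,b)}$ and $\sqrt{x(b,a)}$. The square of such a sum is at most three times the sum of the squares. Thus
$$Q\le\frac6{\rho r}\Big(3kJ+\frac{6k}\rho\sum_{a:\,p(a)>0}p(a)R_v^{\tau,a}\Big).$$
Since $k/r\le\beta$ and $\rho\le1$, this gives (3) and completes the proof of Lemma 3.7. ∎

## 5 Proof of Lower Bounds

We show that both rates in Theorem 3.1 have the right order on every graph. We then show that the shared randomness cannot be replaced by a short fixed schedule.

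### 5.1 Optimality of the Rates

**Theorem 5.1.** *For every graph and every $k$ satisfying (1), and for all parameters of $\mathcal{MC}_{\rm pair}$, the following hold.*

1. *The relaxation time is at least $2/(\alpha k)$. For the WSK algorithm this bound is $k-1$.*
2. *If $\nu$ is a point mass, then $\mathbf E_M D(\nu P_M\|\mu)\ge\big(1-O(\alpha k/\log k)\big)D(\nu\|\mu)$.*
3. *The mixing time is $\Omega(\log k)$ for the sum rule, and $\Omega(\min\{n,k\log k\})$ for the WSK algorithm.*

*Proof.* A given color is covered by $M$ with probability $\alpha(k-1)$.

For the first claim, fix $v$ and let $\phi$ be the indicator of $\sigma(v)=0$. Its variance under $\mu$ is $(k-1)/k^2$. Its Dirichlet form is the stationary probability that $v$ has color $0$ and changes color in the next step, which is at most $\alpha(k-1)/(2k)$. Hence $1-\lambda_2\le\alpha k/2$.

For the second claim, greedy coloring gives $\log|\Omega|\ge n\log r$. This is $\Omega(n\log k)$, because $r\ge\max\{2,k/\beta\}$. From any coloring, the expected number of active clusters is at most $\alpha kn$. So for a point mass $\nu$,
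$$\mathbf E_M H(\nu P_M)\le\alpha kn\log2,$$
whereas $D(\nu\|\mu)=\log|\Omega|$. The claim follows.

For the third claim, the same count shows that, from a fixed initial coloring,
$$H(X_t)\le t\big(H(M)+\alpha kn\log2\big).$$
At $t=T_{\rm mix}$ we can couple $X_t$ with a sample from $\mu$ so that they differ with probability at most $1/4$. By Fano's inequality and $|\Omega|\ge4$,
$$H(X_t)\ge\tfrac34\log|\Omega|-\log2\ge\tfrac14\log|\Omega|.$$
Therefore
$$T_{\rm mix}=\Omega\Big(\frac{n\log k}{H(M)+\alpha kn}\Big).$$
For the sum rule, $H(M)\le\log k\le n$ and $\alpha k=1$. For the WSK algorithm, $H(M)\le2\log k$ and $\alpha k=2/(k-1)$. ∎

The colorwise tensorization constant of [WYZ26] is the least $C'$ such that, for all $\nu$,
$$D(\nu\|\mu)\le C'\sum_M\big(D(\nu\|\mu)-D(\nu P_M\|\mu)\big),$$
where $M$ ranges over the $\binom k2$ updates of the WSK algorithm. Theorem 3.1 and the second part of Theorem 5.1 give $C'=\Theta((\log k)/k)$, as stated in Section 1.1.

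### 5.2 Fixed Schedules

By Theorem 2.5, for each graph and initial coloring, most sequences of $O(\log k\log n)$ shared colors bring the chain close to $\mu$. When $\Delta$ is large, no such sequence works for all inputs.

**Lemma 5.2.** *Suppose $f_i=0$ for $i\ge7$. For any pairings $M_1,\dots,M_T$ with $T\le\Delta/4$, there is a graph on $4k$ vertices, of maximum degree at most $\Delta$, with a coloring that no $P_{M_t}$ can change.*

*Proof.* Take four vertices of each color. Whenever $\{a,b\}$ lies in some $M_t$, join every vertex of color $a$ to every vertex of color $b$. The coloring is proper, and all degrees are at most $4T\le\Delta$. Under each $M_t$, every active cluster has eight vertices, so none is flipped. ∎
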